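# Twisting Particle Filters by a Linear Span, and the Cost of Likelihood Estimation in Smooth Gaussian State-space Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—A twisted particle filter returns the marginal likelihood without error if it is given the optimal twisting function, which depends on all future observations. We show that it is enough to know a finite-dimensional space containing that function. For any probability measure, any $r$-dimensional space of integrable functions containing the constants, and any $n>r$, we construct a random quadrature rule with at most $n$ nodes. It has positive weights, is unbiased for every integrand, and is exact on the space. Its variance is at most $(\sqrt n-\sqrt r)^{-2}$ times the squared $L^2$ distance from the integrand to the space. The construction needs a well-conditioned basis, its integrals, and samples from an auxiliary density. The resulting filter gives positive unbiased likelihood estimates whose error is controlled by the best twisting function in the space, which it never has to identify.

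We then consider time-varying models with non-degenerate additive Gaussian noise, fixed state dimension $d$, and mean functions with $s$ bounded derivatives. Up to logarithms, the likelihood of $t$ observations costs $t^{1+d/(d+2s)}$ to estimate to fixed relative accuracy. The upper bound holds on average over model-generated data if the state can be predicted with exponential error tails. It also holds for fixed data if the drift and the measurement residuals are bounded. The lower bound holds for every algorithm that accesses the mean functions by pointwise evaluation.

**Index Terms**—Particle filter, twisting, particle MCMC, unbiased quadrature, Gaussian state-space model, complexity.

## I. Introduction

Particle Markov chain Monte Carlo (PMCMC) needs a non-negative unbiased estimate of the marginal likelihood at every iteration, and it mixes poorly when that estimate is noisy [3], [4]. For a mixing model with $t$ observations, a standard particle filter controls the noise with order $t$ particles [5], [6]. Each estimate therefore costs order $t^2$.

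Whiteley and Lee [2] reduced the noise by changing the law of the whole particle system through a twisting function. Ala-Luhtala, Whiteley, Heine and Piché [1] allowed general resampling schemes and history-dependent twisting functions. They proved that twisting by $p(y_{k:t}\mid x_k)$ gives zero variance, and they approximated this function by linearization. They left the multimodal case open, suggesting a mixture with one component per mode. One obstacle is that the correct mixture weights can depend on observations far in the future. Later methods learn a twisting function by repeated passes through the data [7], [8], estimate its integrals [9], or localize the change of measure [10]. They still have to select the function they twist by.

This paper removes the need to select. A twisted filter can be viewed as a sequence of random quadrature rules that are *positive*, *unbiased*, and *exact* for one function. We construct rules with all three properties for a whole linear space of functions.

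Two of these properties are easy to combine.

- Determinantal sampling [11], [12] and split-sample regression [13] are unbiased and exact, but their weights can be negative. No general procedure makes a signed unbiased estimator non-negative [14].
- Tchakaloff's theorem [15] and its sampling versions [16], [17] give positive exact rules, without guaranteeing unbiasedness.

Rules with all three properties exist by Choquet theory [18], which supplies neither an algorithm nor a variance decreasing in $n$. For *finitely supported* measures they are given by the cube method [19] and, with variance control, by Bansal's rounding [20]. The predictive measure in a particle filter is continuous, so these do not apply directly. Our contributions are the following.

*1) Algorithms:* We give a sampling scheme that passes from a general measure to a finitely supported one while keeping all three properties. It adapts its weights so that the sample is almost surely well balanced, and it does so without bias. A rounding step then reduces the number of nodes.

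*2) Theory:* Theorem 1 provides the rule, with a variance constant that is asymptotically sharp. Theorem 2 shows that the corresponding filter has zero variance whenever the optimal twisting functions lie in the chosen spaces. Otherwise it bounds the error by the distance to those spaces. No mixing assumption is used.

*3) Complexity for Gaussian models:* For time-varying models with $s$ bounded derivatives in fixed dimension $d$, Theorems 3 and 4 identify the cost of likelihood estimation as $t^{1+d/(d+2s)}$, up to logarithms. They assume either model-generated data and a predictable state, or bounded drift and residuals. The upper bound is attained in one forward pass and allows multimodality. For comparison, the improvement proved for sequential quasi-Monte Carlo in [21] is an error of $o(n^{-1/2})$ at a fixed horizon. The rate $n^{-1/2-s/d}$ is classical for a single integral [22], [23]. The work here is to preserve it through $t$ dependent steps on a non-compact space.

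The results are theoretical, and we report no experiments. Section II fixes the problem, and Section III describes particle filters through quadrature rules. Section IV presents the new rule and filter. Section V treats Gaussian models, and Section VI concludes. Proofs are in the appendices.

## II. Problem formulation

Consider the model
$$
X_0\sim\mu_0,\qquad X_k\sim f_k(\cdot\mid X_{k-1}),\qquad Y_k\sim g_k(\cdot\mid X_k),
$$
with states in a standard Borel space $\mathbb X$. For given data, write $g_k(x)=g_k(y_k\mid x)$. We assume that each of these functions is strictly positive and bounded.

Let $Z_k=p(y_{0:k})$, and let $\pi_k^-$ be the law of $X_k$ given $y_{0:k-1}$. The optimal twisting functions are
$$
H_k(x)=p(y_{k:t}\mid X_k=x)=g_k(x)\int f_{k+1}(dx'\mid x)H_{k+1}(x'),\qquad H_{t+1}=1. \tag{1}
$$
We write $\mu(F)=\int F\,d\mu$, and regard a function of $x_k$ also as a function of $x_{0:k}$.

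We seek an estimate $\widetilde Z_t>0$, unbiased for every data sequence, such that
$$
W=\widetilde Z_t/Z_t
$$
is close to one.

## III. Particle filters and quadrature rules

**Definition 1.** A *rule* for a probability measure $\mu$ is a random non-zero measure $\hat\mu=\sum_i w^i\delta_{\xi^i}$ with finitely many atoms and positive weights, such that $\mathbb E\hat\mu(F)=\mu(F)$ for every measurable $F\ge0$. It is *exact* on $\mathcal V\subset L^1(\mu)$ if $\hat\mu(v)=\mu(v)$ almost surely for every $v\in\mathcal V$.

A rule almost surely gives no mass to a fixed $\mu$-null set, so we may identify functions that agree almost everywhere. Any sequence of rules defines a filter.

**Algorithm 1: Particle filter built from rules**

Set $\widetilde Z_{-1}=1$. For $k=0,\dots,t$:

1. Given the past, draw a rule $\hat\mu_k$ for $\mu_k$. Its atoms are the particles.
2. Set $\widetilde Z_k=\widetilde Z_{k-1}\hat\mu_k(g_k)$.
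3. Set $\mu_{k+1}(dx_{0:k+1})=\hat\mu_k(dx_{0:k})\,g_k(x_k)f_{k+1}(dx_{k+1}\mid x_k)/\hat\mu_k(g_k)$.

**Proposition 1.** *With $Z_{-1}=1$, every measurable $F\ge0$ on $\mathbb X$ satisfies*
$$
\mathbb E[\widetilde Z_{k-1}\mu_k(F)]=Z_{k-1}\pi_k^-(F). \tag{2}
$$
*Moreover,*
$$
W=\prod_{k=0}^t\frac{\hat\mu_k(H_k)}{\mu_k(H_k)}, \tag{3}
$$
*and each factor has mean one given the preceding steps. In particular $\mathbb EW=1$.*

This is a standard calculation, recalled in Appendix A.

**Remark 1.** With bootstrap proposals, the twisted filter of [1], [2] multiplies the usual law of the $n$ particles by $\sum_j\psi(\xi^j)/(n\mu(\psi))$. It is Algorithm 1 with
$$
\hat\mu=\frac{\mu(\psi)}{\sum_j\psi(\xi^j)}\sum_i\delta_{\xi^i}.
$$
This rule is exact on the one-dimensional space spanned by $\psi$. Formula (3) then explains why $\psi=H_k$ gives zero variance.

## IV. Particle filters twisted by a linear span

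The first main result, proved in Appendix B, concerns a single step.

**Theorem 1.** *Let $\mu$ be a probability measure. Let $\mathcal V\subset L^1(\mu)$ contain the constants and have dimension at most $r$. For every integer $n>r$, there is a rule for $\mu$ that has at most $n$ atoms, is exact on $\mathcal V$, and satisfies*
$$
\operatorname{Var}\hat\mu(F)\le\frac{\inf_{v\in\mathcal V}\mu\big((F-v)^2\big)}{(\sqrt n-\sqrt r)^2}
\qquad\text{for all }F\in L^1(\mu). \tag{4}
$$

One rule serves every $F$. This is what allows a filter to be accurate for future observations that it has not seen.

To define the filter we use an envelope construction from [24]. For any space $\mathcal V\subset L^1(\mu)$ of dimension at most $r$, fix pointwise versions of a basis and put
$$
S(x)=\sup\{|v(x)|:v\in\mathcal V,\ \mu(|v|)\le1\},\qquad
\ell=\frac12\Big(1+\frac S{\mu(S)}\Big). \tag{5}
$$
If $\mathcal V=\{0\}$, set $\ell=1$.

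By Auerbach's lemma, $\mathcal V$ has a basis $(v_a)$ with $\mu(|v_a|)=1$ in which every coefficient of $v$ is at most $\mu(|v|)$ in absolute value. Thus $S\le\sum_a|v_a|$ and $\mu(S)\le r$. It follows that
$$
\mu(\ell)=1,\qquad 2\ell\ge1+|v|/r\quad\text{for all }v\in\mathcal V\text{ with }\mu(|v|)\le1. \tag{6}
$$

At step $k$, choose a space $\mathcal V_k\subset L^1(\mu_k)$ of candidate twisting functions of $x_{0:k}$. It may depend measurably on the data and on earlier particles. Form $\ell_k$ by (5), and apply Theorem 1 to
$$
\nu_k=\ell_k\mu_k\qquad\text{and}\qquad\operatorname{span}\{1,\ v/\ell_k:v\in\mathcal V_k\}.
$$
Then use $\hat\mu_k=\hat\nu_k/\ell_k$ in Algorithm 1. We call this the *span-twisted filter*.

**Theorem 2.** *Suppose that $\dim\mathcal V_k\le r$ for all $k$ and that $n>r+1$. Put $n_*=(\sqrt n-\sqrt{r+1})^2$. The span-twisted filter uses at most $n$ particles per step, and $\widetilde Z_t$ is positive and unbiased. Furthermore:*

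*(a) If $H_k\in\mathcal V_k$ for every $k$, then $\widetilde Z_t=Z_t$ almost surely.*

*(b) Let $\bar H_k=H_k/\mu_k(H_k)$. If constants $D_k$ satisfy, almost surely,*
$$
\inf_{\substack{v,\psi\in\mathcal V_k\\ \psi\ge0,\ \mu_k(\psi)\le1}}
\mu_k\Big(\frac{(\bar H_k-v)^2}{1+\psi/r}\Big)\le D_k, \tag{7}
$$
*then $\operatorname{Var}W\le\prod_{k=0}^t(1+2D_k/n_*)-1$.*

*(c) If each $\mathcal V_k$ contains a function $\psi_k$ with $|\psi_k/H_k-1|\le\epsilon_k$, for constants $\epsilon_k\le1/2$, then*
$$
\operatorname{Var}W\le\exp\Big(\frac{6r}{n_*}\sum_k\epsilon_k^2\Big)-1,
\qquad |\log W|\le3\sum_k\epsilon_k\quad\text{almost surely}.
$$

*(d) If the $\mathcal V_k$ are non-random spaces of functions of $x_k$, then*
$$
\mathbb E|W-1|\le\sqrt{\frac2{n_*}}\ \sum_{k=0}^t\ \inf_{v\in\mathcal V_k}
\Big\|\frac{H_k}{\pi_k^-(H_k)}-v\Big\|_{L^2(\pi_k^-)}.
$$

Appendix C contains the proof.

Expression (7) covers both established forms of twisting. Let $v\ge0$ have $\mu_k(v)=1$. The choice $\psi=0$ gives the squared distance that governs the filter of [2] with twisting function $v$. The choice $\psi=v$ gives at most $r$ times the chi-squared divergence that governs filters twisting every particle [7]. The span-twisted filter obtains the best such bound at each step without knowing the minimizer.

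For the multimodal problem raised in [1], one can let $\mathcal V_k$ be spanned by the linearizations around the modes. The mixture weights are never needed.

**Remark 2 (sharpness).** Let $\mu$ be non-atomic, and let $\mathcal V$ be spanned by the indicators of $r$ disjoint sets of mass $1/r$. For any rule with at most $n$ atoms, one of these sets, say $B$, receives at most $n/r$ atoms on average. Split $B$ into $J$ pieces $B_j$ of equal mass. By Cauchy–Schwarz,
$$
\sum_j\mathbb E\hat\mu(B_j)^2\ge\mu(B)^2\,r/n.
$$
Averaging over independent signs $\sigma_j$ shows that some $F=\sum_j(1+\epsilon\sigma_j)1_{B_j}$ satisfies
$$
\operatorname{Var}\hat\mu(F)\ge\epsilon^2\mu(B)^2(r/n-1/J).
$$
Its squared distance from $\mathcal V$ is at most $\epsilon^2/r$. Letting $J\to\infty$, the constant in (4) cannot be smaller than $1/n$. The one-step order $r\epsilon^2/n$ in part (c) is likewise optimal for rules chosen without knowledge of the integrand.

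The rest of this section describes the construction behind Theorem 1.

### A. Guarded sampling

Let $\nu$ be a probability measure, and let $u$ be an $\mathbb R^r$-valued function with known mean $\nu(u)\ne0$. Suppose that
$$
|u|^2\le K,\qquad I\preceq\nu(uu^T)\preceq\Lambda I. \tag{8}
$$
Regression weights are non-negative when the sample mean of $u$ is accurate and the sample Gram matrix is well conditioned. Discarding samples that fail these tests would introduce bias. We keep every point, and when the sample starts to drift we reduce the weights of the points *not yet drawn*.

**Algorithm 2: Guarded sample, with integer parameter $N\ge2^{10}K^2$**

Start from the zero measure. For stages $j=1,2,\dots$:

1. Set $w_j=4^{1-j}/N$, $e=0$ and $E=0$.
2. Draw $\xi\sim\nu$ independently and add the atom $w_j\delta_\xi$.
3. Add $w_j(u(\xi)-\nu(u))$ to $e$, and add $w_j(u(\xi)u(\xi)^T-I)$ to $E$.
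4. If the total mass is one, return the measure.
5. If $|e|>2^{-j}/(4\sqrt K)$ or $\lambda_{\min}(E)<-2^{-j}/4$, start the next stage. Otherwise go to line 2.

Take two independent outputs $\nu^1,\nu^2$, and set $e_i=\nu^i(u)-\nu(u)$ and $G_i=\nu^i(uu^T)$. As in split-sample regression [13], each sample corrects the error of the other:
$$
\check\nu=\tfrac12(1-u^TG_1^{-1}e_2)\,\nu^1+\tfrac12(1-u^TG_2^{-1}e_1)\,\nu^2. \tag{9}
$$

**Lemma 1.** *Algorithm 2 makes at most $2N$ draws on average. The measure $\check\nu$ is a rule for $\nu$, exact on the span of the components of $u$, and $\operatorname{Var}\check\nu(F)\le3\Lambda\,\nu(F^2)/N$.*

### B. Thinning

**Lemma 2.** *Let $\lambda$ be a finitely supported probability measure. Let $\mathcal V$ contain the constants and have dimension at most $r$.*

*(i) There is a rule for $\lambda$, exact on $\mathcal V$, with at most $r$ atoms. It takes $O(r^3)$ operations per atom of $\lambda$.*

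*(ii) For every real $n'>r$, there is a rule for $\lambda$, exact on $\mathcal V$, with at most $n'$ atoms and $\operatorname{Var}\hat\lambda(F)\le\lambda(F^2)/(\sqrt{n'}-\sqrt r)^2$.*

Part (i) is the elimination step of the cube method [19]. Part (ii) is the sub-isotropic rounding of [20], [25] with explicit constants. We prove it using a reweighting of leverage scores in the spirit of [26].

### C. Complexity of the rule

Lemma 1 alone gives a rule at an expected cost of $O(Nr^2)$ operations. Part (ii) of Lemma 2 solves at most one semidefinite feasibility problem per atom. The proof of Theorem 1 uses $O(r^4+n^2)$ candidate points on average, and $g_k$ is needed only at the $n$ survivors.

Sampling from the density (5) may be difficult. If $\mathcal V_k$ is spanned by positive functions $\psi^1,\dots,\psi^r$, one can use instead the defensive mixture [31]
$$
\ell_k=\frac12+\frac1{2r}\sum_a\frac{\psi^a}{\mu_k(\psi^a)}.
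$$
This is a mixture of twisted proposals of the kind sampled in [1]. The functions $\psi^a/\ell_k$ are bounded, so Lemmas 1 and 2 apply directly under $\ell_k\mu_k$. The number of candidates then depends on a lower bound for the Gram matrix. Inequality (6) holds for non-negative combinations of the $\psi^a$. Theorem 2 therefore remains valid, with $\psi$ in (b) and $\psi_k$ in (c) restricted to such combinations.

## V. Span twisting for Gaussian state-space models

Consider the models of [1, Section V], written with whitened noise:
$$
X_0\sim\mathcal N(m_0,I),\qquad X_{k+1}=c_k(X_k)+\omega_k,\qquad Y_k=h_k(X_k)+\zeta_k. \tag{10}
$$
Here $X_k\in\mathbb R^d$ and $Y_k\in\mathbb R^{d_y}$, and the noises are independent standard Gaussian vectors. Covariances whose eigenvalues are bounded above and away from zero reduce to this case by linear changes of variable.

**Assumption 1.** For an integer $s\ge1$, all $c_k$ and $h_k$ are $C^s$, with partial derivatives of orders $1,\dots,s$ bounded by $L$.

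We treat two settings.

- **(G1)** The data are generated by (10), and there are functions $\hat x_k$ with $\mathbb E\exp(|X_k-\hat x_k(Y_{0:k-1})|/L)\le2$ for all $k$.
- **(G2)** The data are fixed, and $|c_k(x)|\le L$ and $|y_k-h_k(x)|\le L$ for all $k$ and $x$.

The algorithm does not need to know $\hat x_k$. For a suitable $L$, the tail condition in (G1) holds with $\hat x_k=0$ if $|c_k(x)|\le\rho|x|+C$ with $\rho<1$, whatever the measurement functions. It also holds for bounded perturbations of a time-invariant detectable linear model, by using a linear observer. Thus the signal may be transient or unstable.

Below, $C$ and $c$ denote positive constants depending only on $d,d_y,s,L$. Their values may change between occurrences.

### A. Twisting by local polynomials

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. The current-state marginal of $\mu_k$ is $\lambda_k*\gamma$, where $\lambda_k$ is the finitely supported law of the predicted means $c_{k-1}(\xi^i_{k-1})$ and $\lambda_0=\delta_{m_0}$.

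We use one rule for the means and another for the noise. The twisting functions are therefore history dependent. Each is a piecewise polynomial in $c_{k-1}(x_{k-1})$ and $x_k-c_{k-1}(x_{k-1})$.

**Algorithm 3: Rule at step $k$, with integer parameters $R\ge1$ and $1/\delta\ge R$**

1. Select the $(2R+2)^d$ unit lattice cubes of largest $\lambda_k$-mass.
2. By Lemma 2(i), draw a rule $\hat\lambda_k$ for $\lambda_k$. Make it exact for constants and for polynomials of degree at most $R$ restricted to each selected cube.
3. Divide $[-R,R]^d$ into cells $Q$ of side $\delta$. Independently in each cell, use Lemmas 1 and 2(i) to draw a rule for $\gamma(\cdot\mid Q)$ that is exact for polynomials of degree less than $s$. Multiply it by $\gamma(Q)$.
4. Add one draw from $\gamma$ conditioned to lie outside $[-R,R]^d$, weighted by the probability of that event. Call the total $\hat\gamma_k$.
5. Return $\hat\mu_k=\hat\lambda_k*\hat\gamma_k$.

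Line 2 is an unbiased form of local recombination [27].

### B. Complexity of likelihood estimation

We charge unit cost for real arithmetic, comparisons, integer parts, uniform random numbers, the exponential, the normal distribution function and its inverse, and evaluations of $c_k$ or $h_k$. For $0<\epsilon\le1/4$, write
$$
T=t+1,\qquad \tau=T/\epsilon^2,\qquad \alpha=\frac d{d+2s}.
$$

**Theorem 3.** *Under Assumption 1, one can choose $R$ and $\delta$, depending only on $\tau,d,d_y,s,L$, with the following properties. Algorithm 1 with the rules of Algorithm 3 uses at most $C\tau^\alpha(\log\tau)^{4d}$ particles per step. Its expected total cost is at most*
$$
C\,T\,\tau^\alpha(\log\tau)^C.
$$
*Its estimate is positive and unbiased for every data sequence. In addition:*

*(a) Under (G1), $\mathbb E[W\log W]\le\epsilon^2/2$ and $\mathbb E|W-1|\le\epsilon$, where the expectations include the data.*

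*(b) Under (G2), $\operatorname{Var}W\le\epsilon^2$.*

The exponent cannot be improved, even by biased algorithms that see all the data in advance.

**Theorem 4.** *Let $L$ be sufficiently large in terms of $d$, and let $T\ge C$. Consider a randomized algorithm that is given the data and adaptively queries the values and derivatives of $c_k,h_k$ at no more than $q$ pairs $(k,x)$. Suppose that its output satisfies $\mathbb E|\widehat Z/Z_t-1|\le\epsilon$ for all instances satisfying Assumption 1 and (G1). Then*
$$
q\ge c\,T\,\tau^\alpha.
$$
*The same holds with (G2) in place of (G1).*

These theorems are proved in Appendices D and E. The lower bound uses time-varying $h_k$, and we do not claim it for time-invariant models.

For a scalar state and two bounded derivatives, the cost at fixed accuracy is $t^{6/5}$ up to logarithms. If the derivatives of each order are bounded, it is $O(t^{1+\eta})$ for every $\eta>0$.

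**Remark 3 (PMCMC).** Suppose that the assumptions of Theorem 3(a) hold uniformly in a parameter $\theta$, and that the data come from the prior predictive law. If $a$ is the exact Metropolis–Hastings ratio, the stationary acceptance rate of the particle chain is an average of
$$
\min(W_\theta,aW_{\theta'})\ge\min(1,a)\big[1-(1-W_\theta)_+-(1-W_{\theta'})_+\big];
$$
compare [4]. By reversibility, the loss relative to the exact chain is at most the posterior mean of $\mathbb E|W_\theta-1|$. Averaged over the data, the loss is at most $\epsilon$.

## VI. Conclusion

Positivity and unbiasedness do not confine a particle filter to one twisting function. With $n$ a constant multiple of $r$, a filter can be exact on an $r$-dimensional space, and its error is then controlled by the best element of that space. For smooth time-varying Gaussian models in settings (G1) and (G2), local polynomial spaces give the optimal cost up to logarithms.

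The constants and logarithmic factors in Theorem 3 grow quickly with $d$. The range, bearing and signal-strength functions used in [1] have singularities, so those examples are covered by Theorem 2 but not by Theorem 3. For them, the natural next step is to test small spaces built from linearizations around the modes. We do not know whether $(\sqrt n-\sqrt r)^2$ in Theorem 1 can be replaced by $n-r$.

## Appendix A. Proof of Proposition 1

For $F\ge0$, Algorithm 1 gives
$$
\widetilde Z_k\,\mu_{k+1}(F)=\widetilde Z_{k-1}\,\hat\mu_k\Big(g_k\int f_{k+1}(dx'\mid\cdot)F(x')\Big).
$$
Conditional expectation replaces $\hat\mu_k$ by $\mu_k$, and (2) follows by induction. Taking $F=H_{k+1}$ and using (1) gives
$$
\widetilde Z_k\,\mu_{k+1}(H_{k+1})=\widetilde Z_{k-1}\,\hat\mu_k(H_k). \tag{A.1}
$$
Since $\mu_0(H_0)=Z_t$ and $H_{t+1}=1$, the product in (3) telescopes. Its factors have conditional mean one by Definition 1. ∎

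## Appendix B. Proof of Theorem 1

### Proof of Lemma 1

*Termination.* During stage $j$, the unassigned mass is an integer multiple of $w_j$. The total mass therefore never exceeds one, and the stage makes at most $1/w_j$ draws.

Extend the stage to $1/w_j$ independent draws. Both $e$ and $M=w_j\sum(uu^T-\nu(uu^T))$ are martingales, and their terminal values satisfy
$$
\mathbb E|e|^2\le Kw_j,\qquad\mathbb E\|M\|_F^2\le K^2w_j.
$$
By (8), $E\succeq M\succeq-\|M\|_FI$. Doob's inequality bounds the conditional probability of starting another stage by
$$
2\cdot16K^24^jw_j=128K^2/N\le1/8.
$$
The expected number of draws is thus at most $\sum_j8^{1-j}4^{j-1}N=2N$.

*Almost sure bounds.* One draw changes $e$ by at most $2\sqrt K w_j\le2^{-j}/(4\sqrt K)$. It lowers $\lambda_{\min}(E)$ by at most $w_j\le2^{-j}/4$. Hence stage $j$ ends with $|e|\le2^{-j}/(2\sqrt K)$ and $E\succeq-2^{-j}I/2$. Summing over the stages gives
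$$
|e_i|\le\frac1{2\sqrt K},\qquad G_i\succeq\frac I2. \tag{B.1}
$$

*Moments.* Write $\nu^1=\sum_ia_i\delta_{\xi_i}$, where the $\xi_i$ are independent with law $\nu$ and $a_i=0$ after termination. Each $a_i$ is determined by $\xi_1,\dots,\xi_{i-1}$. Also $0\le a_i\le1/N$ and $\sum_ia_i=1$. Tonelli's theorem and the orthogonality of martingale increments give
$$
\mathbb E\nu^1(F)=\nu(F),\qquad
\operatorname{Var}\nu^1(F)=\operatorname{Var}_\nu(F)\,\mathbb E\sum_ia_i^2\le\frac{\nu(F^2)}N. \tag{B.2}
$$

*The correction.* By (B.1), both factors in parentheses in (9) lie in $[0,2]$, so $\check\nu\ge0$. We have
$$
\check\nu(u)=\tfrac12(\nu^1(u)-e_2)+\tfrac12(\nu^2(u)-e_1)=\nu(u).
$$
Thus $\check\nu$ is exact and non-zero. Each $e_i$ is centred and independent of the other sample. This gives unbiasedness for bounded $F$, and monotone convergence extends it to all $F\ge0$.

For the variance, put $\beta=G_1^{-1}\nu^1(uF)$. Orthogonal projection in $L^2(\nu^1)$ gives
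$$
|\beta|^2\le2\beta^TG_1\beta\le2\nu^1(F^2).
$$
The error $\check\nu(F)-\nu(F)$ is the average of $\nu^1(F)-\nu(F)-\beta^Te_2$ and its counterpart with the samples exchanged. Conditioning on $\nu^1$ and applying (B.2), each of these has mean square at most
$$
\frac{\nu(F^2)+\Lambda\,\mathbb E|\beta|^2}{N}\le\frac{3\Lambda\,\nu(F^2)}N.
$$
The same bound holds for their average. ∎

### Proof of Lemma 2

We use the following move. Suppose that $x$ lies in the interior of a segment with endpoints $x+az$ and $x-bz$. Move to these endpoints with probabilities $b/(a+b)$ and $a/(a+b)$, respectively. The increment has mean zero and covariance $ab\,zz^T$.

*(i)* Any $r+1$ atoms admit a non-zero change of weights $z$ that preserves all integrals over $\mathcal V$. Since $1\in\mathcal V$, the vector $z$ has entries of both signs. Apply the move on the longest segment along which the weights stay non-negative. This removes an atom. Repeat until at most $r$ remain.

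*(ii)* We first prove a matrix statement. Let $0<\eta<1$, and let $A$ be an $r\times p$ matrix with $p>r/\eta$. Then there is a matrix $U\ne0$ with
$$
AUA^T=0,\qquad 0\preceq U\preceq(1-\eta)^{-1}\operatorname{diag}(U). \tag{B.3}
$$

For $\varepsilon>0$, minimize
$$
\log\det(\varepsilon I+ADA^T)-\eta\sum_i\log d_i
$$
over $D=\operatorname{diag}(d_i)$ with $0<d_i\le1$. A minimizer exists because the objective diverges as any $d_i\to0$. At the minimizer, let $B=\varepsilon I+ADA^T$ and $\sigma_i=d_i(A^TB^{-1}A)_{ii}$. The first-order conditions give $\sigma_i\le\eta$, with equality if $d_i<1$. Since $\sum_i\sigma_i\le r<\eta p$, some $d_i$ equals one.

Set $U_\varepsilon=D-DA^TB^{-1}AD$. Then
$$
0\preceq U_\varepsilon\preceq D,\qquad
(U_\varepsilon)_{ii}=d_i(1-\sigma_i)\ge(1-\eta)d_i,\qquad
AU_\varepsilon A^T\preceq\varepsilon I.
$$
Any limit point as $\varepsilon\to0$ satisfies (B.3) and has trace at least $1-\eta$.

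Now take $\eta=\sqrt{r/n'}$ and $m=(1-\eta)n'$. After splitting atoms if necessary, write $\lambda=m^{-1}\sum_ix_i\delta_{\xi_i}$ with $x_i\in[0,1]$. Call a coordinate *free* if it lies in $(0,1)$.

While more than $r/\eta$ coordinates are free, let $A$ contain the values of a spanning set of $\mathcal V$ at the free atoms. Choose $U$ by (B.3), and write $U=\sum_jz_jz_j^T$ with $z_j\ne0$. Then $Az_j=0$ for every $j$. Let $a_j,b_j>0$ describe the longest segment through $x$ in direction $z_j$ within the unit cube. Choose $j$ with probability proportional to $1/(a_jb_j)$, and apply the move.

Each step preserves the integrals over $\mathcal V$ and fixes a free coordinate at 0 or 1. Its conditional covariance is a multiple of $U$. Summing these covariances, the final vector $X$ satisfies $\mathbb EX=x$ and
$$
\operatorname{Cov}X\preceq\frac{\operatorname{diag}(\operatorname{Var}X_i)}{1-\eta}\preceq\frac{\operatorname{diag}(x_i)}{1-\eta}.
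$$
Put $\hat\lambda=m^{-1}\sum_iX_i\delta_{\xi_i}$. Since $\sum_iX_i=m$, it has at most $m+r/\eta=n'$ atoms. Finally,
$$
\operatorname{Var}\hat\lambda(F)\le\frac{\lambda(F^2)}{(1-\eta)m}=\frac{\lambda(F^2)}{(\sqrt{n'}-\sqrt r)^2}.\qquad∎
$$

### Completion of the proof

Take $\ell$ from (5) and put $\nu=\ell\mu$. By (6), every $v\in\mathcal V$ satisfies
$$
\sup|v/\ell|\le2r\,\mu(|v|)\le2r\,\|v/\ell\|_{L^2(\nu)}.
$$
An orthonormal basis of $\mathcal V/\ell$ therefore satisfies (8) with $K=4r^2$ and $\Lambda=1$. Its mean is non-zero because $1/\ell$ lies in its span.

Apply Lemma 1 with $N=\max(2^{14}r^4,18n^2)$, and set $\check\mu=\check\nu/\ell$. This is a rule for $\mu$ that is exact on $\mathcal V$, so it has mass one. Since $\ell\ge1/2$,
$$
\operatorname{Var}\check\mu(F)\le\frac{6\mu(F^2)}N\le\frac{\mu(F^2)}{3n^2}.
$$

Apply Lemma 2(ii) to $\check\mu$ with $n'=n+1/2$. The result $\hat\mu$ is a rule for $\mu$, exact on $\mathcal V$, with at most $n$ atoms. By the law of total variance,
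$$
\operatorname{Var}\hat\mu(F)\le\Big[\frac1{(\sqrt{n'}-\sqrt r)^2}+\frac1{3n^2}\Big]\mu(F^2).
$$
For $x>r$, the derivative of $(\sqrt x-\sqrt r)^{-2}$ is at most $-x^{-2}$. Also $1/n-1/n'\ge1/(3n^2)$. The bracket is therefore at most $(\sqrt n-\sqrt r)^{-2}$. By exactness we may replace $F$ with $F-v$, which proves (4). ∎

The choices of bases and matrices above are finite-dimensional. When $\mu$ and $\mathcal V$ are random, we take measurable selections of them.

## Appendix C. Proof of Theorem 2

The measure $\hat\mu_k=\hat\nu_k/\ell_k$ is a rule for $\mu_k$ that is exact on $\mathcal V_k$. Proposition 1 gives unbiasedness and part (a).

Let $v$ and $\psi$ be as in (7). Conditionally on the past, Theorem 1 and (6) give
$$
\operatorname{Var}\hat\mu_k(F)\le\frac1{n_*}\mu_k\Big(\frac{(F-v)^2}{\ell_k}\Big)
\le\frac2{n_*}\mu_k\Big(\frac{(F-v)^2}{1+\psi/r}\Big). \tag{C.1}
$$
The $k$th factor in (3) thus has conditional second moment at most $1+2D_k/n_*$. Successive conditioning proves (b).

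For (c), take $v=\psi_k/\mu_k(H_k)$ and $\psi=v/(1+\epsilon_k)$. Then $\mu_k(\psi)\le1$, $\psi\ge\bar H_k/3$ and $|\bar H_k-v|\le\epsilon_k\bar H_k$. Hence (7) holds with $D_k=3r\epsilon_k^2$, which gives the variance bound. Positivity and the identity $\hat\mu_k(\psi_k)=\mu_k(\psi_k)$ also give
$$
\Big|\log\frac{\hat\mu_k(H_k)}{\mu_k(H_k)}\Big|\le\log\frac{1+\epsilon_k}{1-\epsilon_k}\le3\epsilon_k.
$$
Summing over $k$ completes (c).

For (d), identity (A.1) gives
$$
\widetilde Z_t-Z_t=\sum_k\widetilde Z_{k-1}(\hat\mu_k-\mu_k)(H_k).
$$
Fix $v\in\mathcal V_k$. Use (C.1) with $\psi=0$, then Cauchy–Schwarz and (2). The mean absolute value of the $k$th term is at most
$$
\sqrt{2/n_*}\;\mathbb E\big[\widetilde Z_{k-1}\,\mu_k((H_k-v)^2)^{1/2}\big]
\le\sqrt{2/n_*}\;Z_{k-1}\|H_k-v\|_{L^2(\pi_k^-)}.
$$
Divide by $Z_t=Z_{k-1}\pi_k^-(H_k)$, minimize over $v$, and sum. ∎

## Appendix D. Proof of Theorem 3

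### Parameters and cost

Take $R=\lceil C_1\log\tau\rceil$ and $1/\delta=\lceil C_2R\,\tau^{1/(d+2s)}\rceil$, with $C_1,C_2$ large. Then $R\ge L$, and
$$
\Delta:=e^{-R}+e^{-R/(2L)}+R^d\delta^{d+2s}
$$
is at most any prescribed constant multiple of $1/\tau$.

Since $\delta\le1/R$, the density of $\gamma(\cdot\mid Q)$ relative to the uniform law on $Q$ lies in $[e^{-d},e^d]$. Rescaled Legendre polynomials therefore satisfy (8) with $K\le C$. Their means are combinations of truncated normal moments. Each cell thus has bounded expected cost and contributes at most $s^d$ atoms.

The space in line 2 of Algorithm 3 has dimension at most $CR^{2d}$. The number of particles is therefore at most
$$
CR^{2d}(R/\delta)^d\le CR^{4d}\tau^\alpha.
$$
Sorting the particles into cubes and applying Lemma 2(i) costs $(\log\tau)^C$ per particle. This proves the cost bound.

The rules $\hat\lambda_k$ and $\hat\gamma_k$ are conditionally independent and have mass one. Hence $\hat\mu_k$ is a rule of mass one, and Proposition 1 applies. We refine (3) to
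$$
W=\prod_{k=0}^t
\frac{(\hat\lambda_k*\gamma)(H_k)}{(\lambda_k*\gamma)(H_k)}\cdot
\frac{(\hat\lambda_k*\hat\gamma_k)(H_k)}{(\hat\lambda_k*\gamma)(H_k)}. \tag{D.1}
$$

### Two estimates for Gaussian mixtures

The first estimate is a moment-matching bound of the type used in [29]. If probability measures $\lambda,\lambda'$ on a unit cube have equal moments up to degree $R$, then
$$
\chi^2(\lambda'*\gamma\,\|\,\lambda*\gamma)\le Ce^{-R}. \tag{D.2}
$$
To see this, translate so that $\lambda$ is centred. Then $|m|^2\le d$ on the cube, and Jensen's inequality gives $d(\lambda*\gamma)/d\gamma\ge e^{-d/2}$. The divergence is therefore at most
$$
e^{d/2}\iint e^{m\cdot m'}(\lambda'-\lambda)(dm)(\lambda'-\lambda)(dm')
\le4e^{d/2}\sum_{j>R}\frac{d^j}{j!}\le Ce^{-R}.
$$

For the second estimate, let $\hat\lambda$ be a rule of mass one for $\lambda$, in any dimension. For every point $x$,
$$
\mathbb E\,\mathrm{KL}(\hat\lambda*\gamma\,\|\,\lambda*\gamma)
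\le\mathbb E\,\mathrm{KL}(\hat\lambda*\gamma\,\|\,\delta_x*\gamma)
\le\frac12\int|m-x|^2\lambda(dm). \tag{D.3}
$$
The first inequality holds because $\lambda*\gamma$ is the mean of $\hat\lambda*\gamma$. The second is convexity.

### Proof of (a)

Averaging over model-generated data also simplifies the analysis of independent latent variables in [28]. Here it removes any need for filter stability.

*Step 1: reduction to one step.* Let $\mathbb P$ be the joint law of the data and the algorithm, and put $d\mathbb P^*=W\,d\mathbb P$. The rule $\hat\mu_k$ has mass one and uses only $Y_{0:k-1}$. Hence $\mathbb P^*$ is generated sequentially: draw $\hat\mu_k$ by Algorithm 3, and then draw $Y_k$ from $\int\hat\mu_k(dx)g_k(\cdot\mid x)$.

Let $\mathsf P_k(x,\cdot)$ be the model law of $Y_{k:t}$ given $X_k=x$. Under $\mathbb P^*$, condition on everything up to and including $\hat\mu_k$. By (A.1) and the unbiasedness of the later rules, $Y_{k:t}$ has conditional density $\hat\mu_k(H_k)$, that is, conditional law $\hat\mu_k\mathsf P_k$. If we condition only up to $\hat\lambda_k$, its law is $(\hat\lambda_k*\gamma)\mathsf P_k$.

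The $\mathbb P^*$-mean of the logarithm of each factor in (D.1) is therefore an expected Kullback–Leibler divergence. In particular, its negative part is integrable.

Let $\mathsf K_k(x,\cdot)=\mathcal N((h_k(x),c_k(x)),I)$ be the law of $(Y_k,X_{k+1})$ given $X_k=x$. The kernel $\mathsf P_k$ factors through $\mathsf K_k$. Data processing and joint convexity give
$$
\mathbb E[W\log W]\le\sum_{k=0}^t(I_k+J_k), \tag{D.4}
$$
where
$$
I_k=\mathbb E^*\mathrm{KL}(\hat\lambda_k*\gamma\,\|\,\lambda_k*\gamma),\qquad
J_k=\sup_m\mathbb E\,\mathrm{KL}\big((\delta_m*\hat\gamma_k)\mathsf K_k\,\|\,(\delta_m*\gamma)\mathsf K_k\big).
$$

*Step 2: the means.* Let $O$ be the complement of the selected cubes. A ball of radius $R$ meets at most $(2R+2)^d$ unit cubes, so
$$
\lambda_k(O)\le\lambda_k(|m-\hat x_k|>R).
$$
The measures $\hat\lambda_k$ and $\lambda_k$ give equal mass to $O$ and to each selected cube. Apply joint convexity, using (D.2) on the cubes and (D.3) on $O$. The conditional mean of the divergence is at most
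$$
Ce^{-R}+\frac12\int_O|m-\hat x_k|^2\lambda_k(dm)
\le Ce^{-R}+\int_{|m-\hat x_k|>R}|m-\hat x_k|^2\lambda_k(dm).
$$

Put $M_k=c_{k-1}(X_{k-1})$ and $M_0=m_0$. For $F\ge0$,
$$
\mathbb E^*\!\int F(m,Y_{0:k-1})\,\lambda_k(dm)=\mathbb EF(M_k,Y_{0:k-1}).
$$
For $k=0$ this is immediate. For $k\ge1$, apply (2) at time $k-1$ to $g_{k-1}F(c_{k-1}(\cdot),y_{0:k-1})$ and integrate over the data.

Conditional Jensen's inequality and (G1) give $\mathbb Ee^{|M_k-\hat x_k|/L}\le2$. Consequently $I_k\le C\Delta$.

*Step 3: the noise.* Fix $m$ and put $\Gamma(w)=(h_k,c_k)(m+w)$. Use joint convexity to separate the box $[-R,R]^d$ from its complement. By (D.3), the complement contributes at most
$$
\frac12\int_{|w|_\infty>R}|\Gamma(w)-\Gamma(0)|^2\gamma(dw)\le Ce^{-R}.
$$

Write $\varphi$ for the standard Gaussian density in any dimension, and set
$$
\kappa_z(w)=\varphi(z-\Gamma(w)),\qquad a_z(w)=1+|z-\Gamma(w)|,\qquad
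b(z)=\int_{[-R,R]^d}\kappa_z\,d\gamma.
$$
The cells are independent and $\mathrm{KL}\le\chi^2$. The box therefore contributes at most
$$
\sum_Q\int\frac{\operatorname{Var}\hat\gamma_k(\kappa_z1_Q)}{b(z)}\,dz. \tag{D.5}
$$
By Assumption 1, the derivatives of $\kappa_z$ of order $s$ are bounded by $Ca_z^s\kappa_z$. Subtract a Taylor polynomial of degree $s-1$. Positivity and exactness then give
$$
\operatorname{Var}\hat\gamma_k(\kappa_z1_Q)\le C\gamma(Q)^2\delta^{2s}\sup_Q a_z^{2s}\kappa_z^2. \tag{D.6}
$$

Fix $w$ in the box. The points of the box within sup-norm distance $1/(Ra_z(w))$ of $w$ have volume at least $(Ra_z(w))^{-d}$. On this set, $\log(\varphi\kappa_z)$ varies by at most $C$. Hence
$$
b(z)\ge c\,\varphi(w)\kappa_z(w)\,(Ra_z(w))^{-d}.
$$
Also $\gamma(Q)\le C\delta^d\varphi(w)$ for every $w\in Q$. Apply both inequalities at the maximizer in (D.6). Then (D.5) is at most
$$
CR^d\delta^{d+2s}\sum_Q\gamma(Q)\int\sup_Q\big(a_z^{2s+d}\kappa_z\big)\,dz.
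$$
The last integral is bounded because $\Gamma(Q)$ has bounded diameter. Thus $J_k\le C\Delta$.

By (D.4), $\mathbb E[W\log W]\le CT\Delta\le\epsilon^2/2$. Pinsker's inequality gives $\mathbb E|W-1|\le\epsilon$.

### Proof of (b)

Let $\rho_k=\sup H_k/\inf H_k$ and $P=\varphi*H_{k+1}$. Cauchy–Schwarz gives
$$
P(m)^2\le e^{|m-m'|^2}P(m')P(2m-m')\le e^{|m-m'|^2}\rho_{k+1}P(m')^2.
$$
Under (G2) we have $c\le g_k\le1$ and $|c_k|\le L$. Since $H_k=g_k\cdot(P\circ c_k)$, it follows that $\rho_k\le C\sqrt{\rho_{k+1}}$. As $\rho_{t+1}=1$, all $\rho_k$ are bounded by a constant. Differentiating the same formula shows that the derivatives of $H_k$ up to order $s$ are bounded by
$$
C\sup H_{k+1}\le C\inf H_k.
$$

Because $R\ge L$, the selected cubes carry all of $\lambda_k$. By (D.2), the first factor at step $k$ of (D.1) differs from one by at most $Ce^{-R/2}$.

For the second factor, apply Taylor's theorem in each cell to $w\mapsto\int H_k(m+w)\hat\lambda_k(dm)$. The conditional variance of that factor is at most
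$$
C\delta^{2s}\sum_Q\gamma(Q)^2+Ce^{-R}\le C\Delta.
$$
All factors have conditional mean one, so $\mathbb EW^2\le e^{CT\Delta}\le1+\epsilon^2$. ∎

## Appendix E. Proof of Theorem 4

We combine Bakhvalov's random bumps [22] with the antichain argument of Erdős [30].

*The models.* Take $m_0=0$ and $c_k=0$. The states are then independent standard Gaussian vectors, and the tail condition in (G1) holds for large $L$.

Fix a smooth non-zero function $b\ge0$, supported in $(0,1)^d$, whose derivatives of orders $0,\dots,s$ are bounded by $1/4$. For a small constant $c_1$, put
$$
1/\delta=\lfloor(c_1\tau)^{1/(d+2s)}\rfloor,\qquad M=\delta^{-d}.
$$
For large $T$ we have $M\ge32$ and $M\ge c\tau^\alpha$. Divide $[0,1]^d$ into $M$ cells $Q$ with lower corners $x_Q$. Let the first component of $h_k$ be
$$
\delta^s\sum_Q\sigma_{k,Q}\,b\big((x-x_Q)/\delta\big),
$$
where the $\sigma_{k,Q}$ are independent uniform signs. Set the other components to zero. They contribute a known factor to the likelihood, so we may assume $d_y=1$. Every choice of signs satisfies Assumption 1, and each query reveals at most one sign.

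*Hidden signs.* Suppose that $q\le TM/64$. In setting (G1), give the algorithm all $X_k$, all $\zeta_k$, and for each $k$ the sign of the cell containing $X_k$, if there is one. This information determines the data. Condition on it, on the algorithm's randomness, and on the queried signs. The output is then fixed, and the remaining signs are independent and uniform.

Call $k$ *good* if $\zeta_k\in[1/2,2]$. This has probability greater than $1/4$ and implies $y_k\in[1/4,9/4]$. By Chebyshev's inequality, at least $T/8$ times are good, except with probability $C/T$. In that case, the number $p$ of hidden signs at good times satisfies
$$
p\ge TM/8-TM/64-T\ge TM/16.
$$
Condition also on all signs at the other times.

*Anti-concentration.* The likelihood is a product of factors $\int\varphi(y_k-h_k(x))\gamma(dx)\le1$. Write $\beta_Q(x)=\delta^sb((x-x_Q)/\delta)$. At a good time, changing $\sigma_{k,Q}$ from $-1$ to $+1$ increases the corresponding factor by
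$$
2\varphi(y_k)\int_Qe^{-\beta_Q^2/2}\sinh(y_k\beta_Q)\,d\gamma\ge c\,\delta^{s+d}=:\eta.
$$
It therefore increases $\log Z_t$ by at least $\eta$, whatever the other signs are.

The sign patterns for which $\log Z_t$ lies in a given half-open interval of length $\eta$ thus form an antichain. By Sperner's theorem, an antichain in $\{-1,1\}^p$ has at most $\binom p{\lfloor p/2\rfloor}\le2^p/\sqrt p$ elements.

The event $|\widehat Z/Z_t-1|\le2\epsilon$ confines $\log Z_t$ to an interval of length at most $6\epsilon$. Its overall probability is therefore at most
$$
\frac CT+\Big(\frac{6\epsilon}\eta+1\Big)\frac4{\sqrt{TM}}
\le\frac C{\sqrt T}+\frac{C\epsilon}{\sqrt{T\delta^{d+2s}}}
\le\frac C{\sqrt T}+C\sqrt{c_1}.
$$
This is less than $1/2$ for small $c_1$ and large $T$. But the assumed accuracy and Markov's inequality make the probability at least $1/2$. Hence $q>TM/64\ge cT\tau^\alpha$.

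For (G2), use the same models with $y_k=1$. Every time is then good, nothing needs to be revealed, and the same argument applies. ∎
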